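\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Dunkl kernels for infinite reflection groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Dunkl kernel of a finite reflection group is normalized at the origin. Its behavior at infinity, which underlies the central limit theorem for Dunkl processes with drift, gives a second normalization, and this one makes sense for infinite groups. We consider irreducible Coxeter groups of finite rank, acting by reflections which preserve a bilinear form, with strictly positive multiplicities. We prove that a Dunkl kernel which is summable over orbits and normalized at infinity exists if and only if the root system is of finite or affine type.

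In the affine case the kernel is unique, symmetric, and positive off the mirrors. We give a spectral formula for it, prove a Plancherel theorem, and show that its symmetrization is the compact Heckman--Opdam heat kernel up to an explicit factor. We also prove an analogue of R\"osler's positivity theorem at each fixed level. It implies that the compact Heckman--Opdam heat operator at time $t$ is the Euclidean heat operator at time $t$ composed with a Markov kernel. Finally, we obtain affine Dunkl processes with drift, and a central limit theorem for regular drift vectors.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we define Dunkl kernels for possibly infinite reflection groups by their behavior at infinity. We determine when they exist, and we develop their basic theory in the infinite cases where they do. The definition is suggested by the limit relation from which Voit \cite{V} derives central limit theorems (CLTs) for Dunkl and Bessel processes with drift.

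We first recall the finite case from \cite{D, dJ, R, RdJ}. Let $R$ be a finite root system with multiplicity $k$, Dunkl kernel $E_k$, and weight $w_k(X)=\prod_{\alpha\in R_+}|\la\alpha,X\ra|^{2k(\alpha)}$. After conjugation with $\sqrt{w_k}$, the Dunkl operators take the form
\begin{equation}\label{def-D}
D_\Xi F(X)=\partial_\Xi F(X)-\sum_{\alpha\in R_+}k(\alpha)\frac{\la\alpha,\Xi\ra}{\la\alpha,X\ra}\,F(\sigma_\alpha X),
\end{equation}
and $F=\sqrt{w_k}\,E_k(\,.\,,Y)$ satisfies $D_\Xi F=\la\Xi,Y\ra F$. For $X,Y$ in the same open chamber,
\begin{equation}\label{finite-limit}
\sqrt{w_k(rX)w_k(Y)}\;e^{-r\la X,Y\ra}E_k(rX,Y)\longrightarrow \text{const}>0\qquad(r\to\infty);
\end{equation}
see Theorem 2 of \cite{RdJ} and Proposition 1.6 of \cite{V}. For an infinite group the product $w_k$ diverges, and the origin lies outside the open set on which the group acts properly. The usual condition $E_k(0,Y)=1$ is therefore lost. However, \eqref{def-D} and the asymptotic condition $F(rX)\sim e^{r\la X,Y\ra}$ still make sense.

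We use the following standard setting; see \cite{Hu, Vi}. Let $V$ be a finite-dimensional real vector space with a nondegenerate symmetric bilinear form $\la\,.\,,\,.\,\ra$. Let $\alpha_1,\ldots,\alpha_m\in V$ be linearly independent with $\la\alpha_i,\alpha_i\ra=2$. For $i\neq j$ assume that $\la\alpha_i,\alpha_j\ra\le-2$, or that $\la\alpha_i,\alpha_j\ra=-2\cos(\pi/m_{ij})$ with an integer $m_{ij}\ge2$. We always assume that the Gram matrix $(\la\alpha_i,\alpha_j\ra)$ is indecomposable.

The reflections $\sigma_{\alpha_i}$, where $\sigma_\alpha X=X-\la\alpha,X\ra\alpha$, generate a Coxeter group $W$. Its root system $R=W\{\alpha_1,\ldots,\alpha_m\}$ is the union of $R_+$ and $-R_+$, where $R_+$ consists of the roots which are nonnegative combinations of the $\alpha_i$. We say that $R$ is of \emph{finite type} if the Gram matrix is positive definite, of \emph{affine type} if it is positive semidefinite and singular, and of \emph{indefinite type} otherwise. Every irreducible Coxeter group of finite rank has such a realization. Let
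$$C:=\{X\in V:\ \la\alpha_i,X\ra>0\ \text{ for all } i\}$$
be the open chamber, and let $U$ be the interior of the Tits cone $W\overline C$. Throughout, $k:R\to\,]0,\infty[$ is a $W$-invariant, strictly positive multiplicity function. It takes finitely many values.

\begin{definition}\label{def-kernel}
Let $Y\in C$. A \emph{Dunkl kernel} with spectral parameter $Y$ is a function $F:U\to\mathbb C$ with the following properties.
\begin{enumerate}
\item[(K1)] $F$ is continuous on $U$ and $C^1$ on $WC$, and $\sum_{w\in W}|F(wX)|$ converges locally uniformly on $U$.
\item[(K2)] $D_\Xi F=\la\Xi,Y\ra F$ on $WC$ for all $\Xi\in V$.
\item[(K3)] For $r\to\infty$, locally uniformly in $X\in C$,
$$\bigl|e^{-r\la X,Y\ra}F(rX)-1\bigr|+e^{-r\la X,Y\ra}\sum_{w\ne1}|F(rwX)|\longrightarrow0 .$$
\end{enumerate}
\end{definition}

The quotients $\la\alpha,\Xi\ra/\la\alpha,X\ra$ are bounded in $\alpha$, locally uniformly in $X\in WC$. Hence the series in (K2) converges absolutely by (K1). Our first result is a classification.

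\begin{theorem}\label{thm-class}
\begin{enumerate}
\item If $R$ is of finite or affine type, then a Dunkl kernel exists for every $k>0$ and $Y\in C$.
\item If $R$ is of indefinite type, then a Dunkl kernel exists for no $k>0$ and no $Y\in C$. This remains true if {\rm(K3)} is weakened to the condition that, locally uniformly in $X\in C$, one has $F(rX)\ne0$ for large $r$ and $\sum_{w\ne1}|F(rwX)|/|F(rX)|\to0$.
\end{enumerate}
\end{theorem}

We now describe the affine case explicitly. By the classification of affine diagrams, there is an irreducible, reduced, crystallographic root system $\Phi$ spanning $\R^N$ such that $W$ is generated by the affine reflections
$$\sigma_ax=x-a(x)\alpha^\vee,\qquad a(x):=\la\alpha,x\ra-\pi n,\qquad a=(\alpha,n)\in\Phi_+\times\Z,$$
where $\alpha^\vee=2\alpha/\|\alpha\|^2$. We may split off from $V$ an orthogonal summand on which $W$ acts trivially and on which every solution of (K2) is an exponential. Then $V=\R^N\times\R\times\R$ with
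$$\la X,Y\ra=\la z,z'\ra+sb'+s'b\qquad\text{for}\quad X=(z,s,b),\quad Y=(z',s',b').$$
The roots are the vectors $(\alpha,0,-\pi n)$, up to scalar factors which do not affect \eqref{def-D}. We call $s$ the \emph{level} of $X$, and we have $U=\{s>0\}$. For $X,Y\in U$ put
\begin{equation}\label{coordinates}
x:=\frac zs,\qquad y:=\frac{z'}{s'},\qquad t:=\frac1{ss'},\qquad
\omega(X,Y):=\frac{s'}{2s}\la X,X\ra+\frac{s}{2s'}\la Y,Y\ra .
\end{equation}
Then $\la X,Y\ra=\omega(X,Y)-\|x-y\|^2/(2t)$. The group $W$ preserves $s$ and $\la X,X\ra$, and it acts on $x$ through the $\sigma_a$. The chamber $C$ corresponds to the alcove $A=\{x:\ 0<\la\alpha,x\ra<\pi\text{ for all }\alpha\in\Phi_+\}$.

The multiplicity $k_a=k_{\alpha,n}$ depends on $n$ only through its parity. We put $\kappa_{\pm\alpha,j}:=k_{\alpha,0}+(-1)^jk_{\alpha,1}$ and
$$\delta(x):=\prod_{\alpha\in\Phi_+}\Bigl|2\sin\frac{\la\alpha,x\ra}2\Bigr|^{2k_{\alpha,0}}\Bigl|2\cos\frac{\la\alpha,x\ra}2\Bigr|^{2k_{\alpha,1}},\qquad
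\rho:=\frac12\sum_{\alpha\in\Phi_+}\kappa_{\alpha,0}\,\alpha .$$
The weight $\delta$ is $W$-invariant. Sums over $a=(\alpha,n)$ always mean limits of the sums over $|n|\le M$. With this convention $\nabla\log\sqrt\delta=\sum_ak_a\alpha/a(x)$. The affine Dunkl operators and the affine Dunkl heat generator on $\R^N$ are
\begin{align*}
T_\xi f(x)&:=\partial_\xi f(x)+\sum_ak_a\la\alpha,\xi\ra\frac{f(x)-f(\sigma_ax)}{a(x)},\\
Lf(x)&:=\frac12\Delta f(x)+\sum_ak_a\Bigl(\frac{\la\nabla f(x),\alpha\ra}{a(x)}-\frac{\|\alpha\|^2}2\,\frac{f(x)-f(\sigma_ax)}{a(x)^2}\Bigr).
\end{align*}

Their eigenfunctions are obtained as follows. Let $Q$ be the root lattice of $\Phi$, let $e_\lambda(x):=e^{i\la\lambda,x\ra}$, and put
$$\Lambda:=\{x:\ \la\alpha,x\ra\in2\pi\Z\text{ for all }\alpha\in\Phi\},\qquad
\Omega:=\{\lambda:\ \la\lambda,\alpha^\vee\ra\notin\Z\text{ for all }\alpha\in\Phi\}.$$
For a coset $\Gamma\subset\Omega$ of $Q$, let $\cP_\Gamma$ be the span of the $e_\mu$ with $\mu\in\Gamma$. For $f,g\in\cP_\Gamma$, let $(f,g)$ be the mean of $f\bar g\delta$ over the torus $\R^N/\Lambda$. For $\lambda\in\Gamma$, let $\phi_\lambda$ be the component of $e_\lambda$ orthogonal to all $e_\mu$ with $\mu\in\Gamma$ and $\|\mu\|<\|\lambda\|$, divided by its norm. Finally, put
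$$\eps(\lambda):=\frac12\|\lambda\|^2+\frac12\sum_{\alpha\in\Phi_+}\kappa_{\alpha,0}|\la\alpha,\lambda\ra|\quad(\lambda\in\R^N),\qquad
\tilde\lambda:=\nabla\eps(\lambda)\quad(\lambda\in\Omega).$$
Then $\|\tilde\lambda\|^2=2\eps(\lambda)+\|\rho\|^2$.

\begin{theorem}\label{thm-planch}
For $\lambda\in\Omega$ we have $T_\xi\phi_\lambda=i\la\tilde\lambda,\xi\ra\phi_\lambda$ and $L\phi_\lambda=-\eps(\lambda)\phi_\lambda$. The transform
$$\mathcal Ff(\lambda):=(2\pi)^{-N/2}\int_{\R^N}f(x)\overline{\phi_\lambda(x)}\,\delta(x)\,dx\qquad(f\in C_c(\R^N))$$
extends to a unitary operator from $L^2(\R^N,\delta\,dx)$ onto $L^2(\R^N,d\lambda)$.
\end{theorem}

The associated heat kernel is
\begin{equation}\label{def-p}
p_t(x,y):=(2\pi)^{-N}\int_{\Omega}e^{-t\eps(\lambda)}\phi_\lambda(x)\overline{\phi_\lambda(y)}\,d\lambda\qquad(t>0,\ x,y\in\R^N).
\end{equation}
On $W$-invariant functions, $L$ is the compact Heckman--Opdam operator $\frac12\delta^{-1}\operatorname{div}(\delta\nabla\,.\,)$. It belongs to the root system $2\Phi$, or to $BC_N$ if $k_{\alpha,0}\neq k_{\alpha,1}$ for some $\alpha$. Its eigenfunctions are the Jacobi polynomials $\Psi_\mu$, indexed by the dominant weights $\mu$ of $2\Phi$. These are $W$-invariant trigonometric polynomials with frequencies of length at most $\|\mu\|$. They satisfy $L\Psi_\mu=-\eps(\mu)\Psi_\mu$ and form an orthonormal basis of $L^2(A,\delta\,dx)$. The compact Heckman--Opdam heat kernel is
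$$q_t(x,y):=\sum_\mu e^{-t\eps(\mu)}\overline{\Psi_\mu(x)}\Psi_\mu(y);$$
see \cite{HS, RR}. Our main result on affine Dunkl kernels is the following.

\begin{theorem}\label{thm-kernel}
Let $R$ be of affine type and $k>0$. With the notation \eqref{coordinates}, put
\begin{equation}\label{def-E}
\cE_k(X,Y):=e^{\omega(X,Y)}\,(2\pi t)^{N/2}e^{-t\|\rho\|^2/2}\sqrt{\delta(x)\delta(y)}\;p_t(x,y)\qquad(X,Y\in U).
\end{equation}
\begin{enumerate}
\item For $Y\in C$, the function $\cE_k(\,.\,,Y)$ is the unique Dunkl kernel with spectral parameter $Y$. The expression in {\rm(K3)} is $O(1/r)$.
\item $\cE_k(X,Y)=\cE_k(Y,X)=\cE_k(wX,wY)$ and $\cE_k(rX,Y)=\cE_k(X,rY)$ for $w\in W$ and $r>0$.
\item $\cE_k>0$ on $WC\times WC$, and $\cE_k(X,Y)\le e^{\la X,Y\ra}$ on $C\times C$.
\item $\sum_{w\in W}p_t(wx,y)=q_t(x,y)$. Thus the affine Bessel function $\sum_{w}\cE_k(wX,Y)$ is given by \eqref{def-E} with $q_t$ in place of $p_t$.
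\end{enumerate}
\end{theorem}

For finite groups, R\"osler \cite{R} proved that $E_k(\,.\,,Y)$ is the Laplace transform of a positive measure. The next theorem is the affine analogue at a fixed level. We make no such claim in the level variable. Let $h_t$ be the density of the normal distribution $N(0,tI_N)$.

\begin{theorem}\label{thm-pos}
Let $R$ be of affine type and $k>0$. The kernels $P_t(x,dy):=p_t(x,y)\delta(y)\,dy$ form a Markov semigroup, and for every $t>0$ there is a Markov kernel $M_t$ on $\R^N$ with
\begin{equation}\label{factorization}
P_t(x,dy)=\int_{\R^N}h_t(x-v)\,M_t(v,dy)\,dv .
\end{equation}
For all $t>0$ and $y\in\R^N$ there is a finite positive measure $\nu_{t,y}\neq0$ with
\begin{equation}\label{mixture}
p_t(x,y)=\int_{\R^N}h_t(x-v)\,d\nu_{t,y}(v)\qquad(x\in\R^N).
\end{equation}
In particular, for fixed $s>0$, $b\in\R$ and $Y\in C$, the function $z\mapsto\delta(z/s)^{-1/2}\cE_k((z,s,b),Y)$ extends to the Laplace transform of a positive measure on $\R^N$.
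\end{theorem}

This has a consequence for compact Heckman--Opdam diffusions, which include the relative motion of the particles in circular Dyson Brownian motions and the multivariate Jacobi processes.

\begin{corollary}\label{cor-harnack}
Let $k>0$ and $t>0$, and let $f:A\to[0,1]$ be measurable and not a.e.\ zero. Then $f_t(x):=\int_Aq_t(x,y)f(y)\delta(y)\,dy$ has the form $h_t*g$ with a measurable $g:\R^N\to[0,1]$. In particular,
$$\operatorname{Hess}\log f_t\ \ge\ -I_N/t .$$
\end{corollary}

This is a matrix Harnack inequality of Hamilton's type \cite{Ha}. The constant is the Euclidean one, whatever the rank and the multiplicities are.

We now return to processes with drift. Let $(X^\lambda_t)_{t\ge0}$ be the Markov process with semigroup $(P_t)$ and start in $\lambda\in\R^N$, and put $Z^\lambda_t:=tX^\lambda_{1/t}$ for $t>0$. For finite groups, this time inversion gives the Dunkl process with drift $\lambda$ and start in $0$ considered in \cite{V}. We therefore call $Z^\lambda$ the \emph{affine Dunkl process with drift $\lambda$}. Its mirrors at time $t$ are the hyperplanes $\la\alpha,z\ra=\pi nt$, so that time plays the role of the level.

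\begin{corollary}\label{cor-drift}
Let $R$ be of affine type and $k>0$.
\begin{enumerate}
\item There are probability measures $\mu_{T,z}$ on $\R^N$ such that, for all $\lambda$ and $T>0$, the law of $(Z_t^\lambda)_{0<t\le T}$ has the density $e^{-T\|\lambda\|^2/2}\int e^{\la\lambda,v\ra}d\mu_{T,Z_T}(v)$ with respect to the law for drift $0$.
\item If $\delta(\lambda)\ne0$, then $(Z^\lambda_t-t\lambda)/\sqrt t$ tends to $N(0,I_N)$ in total variation for $t\to\infty$.
\item For every $\lambda$, the variables $Z_t^\lambda$ tend in distribution to $\frac12\sum_{\alpha\in\Phi_+}\kappa_{\alpha,0}\,\mathcal C_\alpha\,\alpha$ for $t\downarrow0$, where the $\mathcal C_\alpha$ are independent standard Cauchy variables.
\end{enumerate}
\end{corollary}

We next discuss earlier work. For $k=1$, the symmetrized kernel is the numerator of the Weyl--Kac formula; see Example \ref{ex-one}. Its relation to heat kernels and its representation as a Laplace transform are due to Frenkel \cite{F}, and the corresponding space-time diffusions were studied by Defosseux \cite{De}. Chapon \cite{C} introduced the process $X^\lambda$ in type $\widetilde A_1$.

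On the algebraic side, Dunkl operators with infinite sums over affine roots occur in Cherednik \cite{Ch}, and Dunkl operators with a Bloch parameter in \cite{BFV}. We do not regard the commutativity of the $T_\xi$ as new. In fact, suppose that $k_{\alpha,0}=k_{\alpha,1}$ for all $\alpha$, and let $\eta\in\Omega$ satisfy $-2<\la\eta,\alpha^\vee\ra<0$ for all $\alpha\in\Phi_+$. Then \eqref{T-exp} below shows that $-ie_{-\eta}T_\xi e_\eta-\la\eta,\xi\ra$ is Cherednik's operator for $2\Phi$. So, for the weights $\mu$ of $2\Phi$, the functions $e_{-\eta}\phi_{\eta+\mu}$ are the normalized nonsymmetric Jacobi polynomials of \cite{O}.

For the hyperbolic Kac--Moody algebra $AE_3$, Lechtenfeld and Zagier \cite{LZ} found that hyperbolic subgroups of rank two obstruct the commutativity of the Dunkl operators. The same subgroups are responsible for Theorem \ref{thm-class}(2), which excludes kernels for all indefinite types and each single spectral parameter in $C$. The recent results on bounds and representing measures in \cite{L, JJLW, MS} concern finite root systems. In particular, \cite{MS} represents the Opdam--Cherednik kernel as a Laplace transform in the spectral variable, while Theorem \ref{thm-pos} concerns the space variable of a heat kernel.

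Three ideas in the proofs are borrowed. The orthogonalization argument is that of Heckman, as presented in \cite{O}. The identity for one mirror in Lemma \ref{lem-roesler}, and its use in a minimum principle, are due to R\"osler \cite{R}. The differential equations along $W$-orbits go back to de Jeu \cite{dJ}; see also \cite{RdJ}. All proofs are given in the next section.

\section{Proofs of the main results}

We first treat the affine case and begin with Theorem \ref{thm-planch}. The basic fact is that the infinite sums in $T_\xi$ and $L$ act on exponentials by finite triangular formulas.

\begin{lemma}\label{lem-exp}
Off the mirrors, we have
\begin{align}
T_\xi e_\lambda&=i\la\tilde\lambda,\xi\ra e_\lambda+i\sum_{\alpha\in\Phi}\ \sum_{0<j<\la\lambda,\alpha^\vee\ra}\kappa_{\alpha,j}\la\alpha,\xi\ra\,e_{\lambda-j\alpha}&&(\lambda\in\Omega),\label{T-exp}\\
Le_\lambda&=-\eps(\lambda)e_\lambda-\sum_{\alpha\in\Phi}\frac{\|\alpha\|^2}2\sum_{0<j<\la\lambda,\alpha^\vee\ra}\kappa_{\alpha,j}\bigl(\la\lambda,\alpha^\vee\ra-j\bigr)e_{\lambda-j\alpha}&&(\lambda\in\R^N),\label{L-exp}
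\end{align}
where $j$ runs over integers. All frequencies in the double sums satisfy $\|\lambda-j\alpha\|<\|\lambda\|$.
\end{lemma}

\begin{proof}
Fix $\alpha\in\Phi_+$ and put $\theta=\la\lambda,\alpha^\vee\ra$. The terms of $T_\xi$ and $L$ do not change under $(\alpha,n)\mapsto(-\alpha,-n)$, and they vanish on $e_\lambda$ if $\theta=0$. So we may assume $\theta>0$. We have $e_\lambda(\sigma_ax)=e^{-i\theta a(x)}e_\lambda(x)$ and, with $a=a(x)$,
$$\frac{1-e^{-i\theta a}}a=i\int_0^\theta e^{-iva}\,dv,\qquad
\frac{i\theta}a-\frac{1-e^{-i\theta a}}{a^2}=-\int_0^\theta(\theta-v)e^{-iva}\,dv .$$
If $f$ is smooth, and if $\theta\notin\Z$ or $f(\theta)=0$, then Dirichlet's theorem gives
$$\lim_{M\to\infty}\sum_{|l|\le M}\int_0^\theta f(v)e^{2\pi ilv}\,dv=\frac12f(0)+\sum_{0<j<\theta}f(j).$$
Applying this separately to $n=2l$ and $n=2l+1$, we obtain \eqref{T-exp} and \eqref{L-exp}. Finally, $\|\lambda-j\alpha\|^2=\|\lambda\|^2-j(\theta-j)\|\alpha\|^2$.
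\end{proof}

We use the right hand sides of \eqref{T-exp} and \eqref{L-exp} also on the mirrors. Let $\cP$ be the span of all $e_\lambda$ with $\lambda\in\R^N$. By the lemma, each element of $\cP$ lies in an $L$-invariant space spanned by finitely many exponentials. Hence $e^{tL}$ is well defined on $\cP$. It commutes with complex conjugation, with $W$, and with the translations by $\Lambda$.

\begin{lemma}\label{lem-sym}
For each coset $\Gamma\subset\Omega$ of $Q$, the operators $T_\xi$ are skew-symmetric and $L$ is symmetric on $\cP_\Gamma$.
\end{lemma}

\begin{proof}
As $k>0$, the gradient of $\delta$ is locally integrable. Integration by parts on $\R^N/\Lambda$ shows that $\partial_\xi+\partial_\xi\log\sqrt\delta$ is skew-symmetric and that $\frac12\delta^{-1}\operatorname{div}(\delta\nabla\,.\,)$ is symmetric.

To treat the remaining terms, fix $a=(\alpha,n)$ with $n\in\{0,1\}$ and consider the family of mirrors $(\alpha,n+2l)$, $l\in\Z$. Let $\theta=\la\lambda,\alpha^\vee\ra$ for some $\lambda\in\Gamma$. For $f\in\cP_\Gamma$,
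\begin{equation}\label{quasi}
f(\sigma_{\alpha,n+2l}\,x)=f(\sigma_ax+2\pi l\alpha^\vee)=e^{2\pi il\theta}f(\sigma_ax).
\end{equation}
Up to real factors, the remaining contributions of this family to $T_\xi f$ and $Lf$ are therefore
$$c_1(a(x))f(\sigma_ax)\qquad\text{and}\qquad c_0(a(x))f(x)-c_2(a(x))f(\sigma_ax),$$
where $c_0(v)=\sum_l(v-2\pi l)^{-2}$ and $c_j(v)=\sum_le^{2\pi il\theta}(v-2\pi l)^{-j}$ for $j=1,2$. Both operators commute with the translations by $\Lambda$. Both functions have at most simple poles along the mirrors of the family, so they are locally integrable against $\delta$. Moreover, $c_0$ is real and $\overline{c_j(-v)}=(-1)^jc_j(v)$. We remove a symmetric neighborhood of these mirrors, substitute $x\mapsto\sigma_ax$, and let the neighborhood shrink. This shows that the first operator is skew-symmetric and that the second one is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-planch}]
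Let $\Gamma=\lambda+Q$, and let $\cP_<$ be the span of the $e_\mu$ with $\mu\in\Gamma$ and $\|\mu\|<\|\lambda\|$. By Lemma \ref{lem-exp}, $T_\xi$ and $L$ preserve $\cP_<$ and $\cP_<+\mathbb Ce_\lambda$. By Lemma \ref{lem-sym}, they also preserve the orthogonal complement $\mathbb C\phi_\lambda$ of the first space in the second. The eigenvalues are the diagonal coefficients in \eqref{T-exp} and \eqref{L-exp}.

Since $\eps$ is strictly convex, $\lambda\mapsto\tilde\lambda$ is injective. Hence the $\phi_\mu$ with $\mu\in\Gamma$ are orthonormal. By triangularity they span $\cP_\Gamma$. They therefore form an orthonormal basis of the Hilbert space $\mathcal H_\Gamma$ of all measurable $f$ with $(f,f)<\infty$ and $f(x+\ell)=e^{i\la\lambda,\ell\ra}f(x)$ for $\ell\in\Lambda$.

For $f\in C_c(\R^N)$ put $f_\Gamma(x)=\sum_{\ell\in\Lambda}e^{-i\la\lambda,\ell\ra}f(x+\ell)$. By Parseval's theorem for $\Lambda$, the map $f\mapsto(f_\Gamma)_\Gamma$ extends to a multiple of a unitary operator from $L^2(\R^N,\delta\,dx)$ onto the direct integral of the $\mathcal H_\Gamma$ over $\R^N/Q$. More precisely,
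$$\int_{\R^N/Q}(f_\Gamma,f_\Gamma)\,d\Gamma=\frac{\operatorname{vol}(\R^N/Q)}{\operatorname{vol}(\R^N/\Lambda)}\int|f|^2\delta\,dx,\qquad
\int f\,\overline{\phi_\mu}\,\delta\,dx=\operatorname{vol}(\R^N/\Lambda)\,(f_\Gamma,\phi_\mu)\quad(\mu\in\Gamma).$$
The product of the two volumes is $(2\pi)^N$, and the claim follows.
\end{proof}

We need two further properties of the $\phi_\lambda$. Call the components of $\Omega$ \emph{cells}. They are open simplices and are permuted by $Q$. If $\lambda$ and $\lambda+\eta$ lie in the same cell, then \eqref{T-exp} gives $T_\xi(e_\eta f)=e_\eta(T_\xi+i\la\eta,\xi\ra)f$ for $f\in\cP_{\lambda+Q}$. The joint eigenvalues are simple and the leading coefficients of the $\phi_\lambda$ are positive. Thus
\begin{equation}\label{cell}
\phi_{\lambda+\eta}=e_\eta\,\phi_\lambda .
\end{equation}
It follows that on each cell there is an expansion
\begin{equation}\label{expansion}
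e_\lambda=\sum_{\mu\in Q}c_\mu\,\phi_{\lambda+\mu}
\end{equation}
with finitely many nonzero coefficients $c_\mu$, which depend only on the cell.

Next, Bernstein's inequality gives $\|\nabla\phi_\lambda\|_\infty\le\|\lambda\|\,\|\phi_\lambda\|_\infty$. Hence $|\phi_\lambda|\ge\frac12\|\phi_\lambda\|_\infty$ on a ball whose radius is of order $(1+\|\lambda\|)^{-1}$. The integral of $\delta$ over this ball is bounded below by a constant times a fixed power of the radius. As $(\phi_\lambda,\phi_\lambda)=1$, the supremum norms of $\phi_\lambda$ and of each of its derivatives grow at most polynomially in $\|\lambda\|$. The same argument applies to the $\Psi_\mu$. In particular, $p_t(x,y)$ and $q_t(x,y)$ are smooth in $(t,x,y)$.

Let $m$ be a bounded measurable function on $\Omega$ which decays faster than every power. Put
$$K_m(x,y):=(2\pi)^{-N}\int_\Omega m(\lambda)\phi_\lambda(x)\overline{\phi_\lambda(y)}\,d\lambda,$$
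and let $O_m$ be the linear operator on the span of the $\phi_\lambda$ with $O_m\phi_\lambda=m(\lambda)\phi_\lambda$. The Fourier transform of a function or measure will mean its integral against $e_\lambda$.

\begin{lemma}\label{lem-mult}
\begin{enumerate}
\item For each $x$, the function $K_m(x,\,.\,)\,\delta$ lies in $L^2(\R^N)$, and its Fourier transform is $\lambda\mapsto O_me_\lambda(x)$.
\item For $x$ off the mirrors, $T_\xi^xK_m(x,y)=K_{m'}(x,y)$ with $m'(\lambda)=i\la\tilde\lambda,\xi\ra m(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{thm-planch}, $K_m(x,\,.\,)\in L^2(\delta\,dy)$, and $\int K_m(x,y)\phi_\lambda(y)\delta(y)\,dy=m(\lambda)\phi_\lambda(x)$ in the sense of $L^2(d\lambda)$. As $\delta$ is bounded, (1) now follows from \eqref{expansion}.

For fixed $v\notin2\pi\Z$, the sums $\sum_{|l|\le M}e^{2\pi il\theta}/(v-2\pi l)$ are bounded uniformly in $M$ and $\theta$. By \eqref{quasi} and dominated convergence, we may therefore apply $T_\xi$ under the integral. This gives (2).
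\end{proof}

We now turn to Theorem \ref{thm-pos}. Let $H_t$ be the convolution with $h_t$. For functions of one variable $\zeta$, put
$$\mathcal Kf(\zeta):=\frac{f'(\zeta)}\zeta-\frac{f(\zeta)-f(-\zeta)}{2\zeta^2},\qquad
S_tf(\zeta):=\mathbb E\Bigl[\frac{\hat\zeta+\zeta}{2\hat\zeta}f(\hat\zeta)+\frac{\hat\zeta-\zeta}{2\hat\zeta}f(-\hat\zeta)\Bigr].$$
Here $\hat\zeta=\sqrt{\zeta^2+2t\mathbf e}$ with a standard exponential variable $\mathbf e$, so that $S_t$ is a Markov operator. For polynomials, the following identity is a form of the rank-one formula in \cite{R}. We include a proof for the functions which we need.

\begin{lemma}\label{lem-roesler}
If $f$ and all its derivatives are bounded on $\R$, then $H_t(S_tf-f)=t\,\mathcal KH_tf$.
\end{lemma}

\begin{proof}
We use the operator identity $H_t\,\zeta=(\zeta+t\partial)H_t$. If $f$ is even, then
$$S_tf(\zeta)=t^{-1}e^{\zeta^2/(2t)}\int_\zeta^\infty f(v)\,v\,e^{-v^2/(2t)}\,dv,$$
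and so $(\zeta-t\partial)S_tf=\zeta f$. Applying $H_t$ gives $\zeta H_tS_tf=(\zeta+t\partial)H_tf$, which is the claim.

If $f=\zeta f_1$ is odd, then $S_tf=\zeta S_tf_1$. With $g=H_tf_1$, the even case yields
$$H_t(S_tf-f)=(\zeta+t\partial)(tg'/\zeta)=t\,(g+tg'/\zeta)'=t\,(H_tf/\zeta)'=t\,\mathcal KH_tf .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pos}]
Let $\mathcal K_a$ and $S_{a,t}$ be the above operators, acting on functions on $\R^N$ in the signed distance $\zeta_a=a(x)/\|\alpha\|$ from the mirror $a$. Then $L-\frac12\Delta=\sum_ak_a\mathcal K_a$. For $f\in\cP$ and $t>0$ put
$$B_tf:=\frac1t\sum_ak_a\,(S_{a,t}f-f).$$
For $|\zeta|\ge1$ we have $\hat\zeta=|\zeta|+t\mathbf e/|\zeta|+O(\mathbf e^2|\zeta|^{-3})$, and $S_t$ changes the sign of $\zeta$ with probability $O(\zeta^{-2})$. Therefore
$$S_{a,t}f-f=t\,\frac{\la\nabla f,\alpha\ra}{a(x)}+O(\zeta_a^{-2})\qquad(|\zeta_a|\ge1).$$
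Pairing $n$ with $-n$, we see that the series $B_tf$ converges locally uniformly and that its partial sums are $O(1+\|x\|)$. Lemma \ref{lem-roesler} and dominated convergence give $H_tB_tf=(L-\frac12\Delta)H_tf$. The operator $H_t$ is bijective on $\cP$ and injective on continuous functions of polynomial growth. Hence $B_t=H_t^{-1}(L-\frac12\Delta)H_t$ on $\cP$. The operators $M_t:=H_t^{-1}e^{tL}$ on $\cP$ thus satisfy
$$\partial_tM_t=B_tM_t,\qquad M_0=\mathrm{id},\qquad M_t1=1 .$$

We claim that $M_t$ preserves nonnegativity. Let $0\le f\in\cP$ and $\eta>0$, and put $f_t=M_tf+\eta(1+t)$. These real functions lie in a fixed $L$-invariant space $\cP'$ spanned by finitely many exponentials. So $\inf f_t$ is continuous in $t$, and it is positive at $t=0$. Suppose that it has a first zero $t_0$. Choose $\ell_j\in\Lambda$ and $x_j\to x_*$ with $f_{t_0}(x_j+\ell_j)\to0$. Along a subsequence, the translations by $\ell_j$ converge on $\cP'$ to an operator $\tau$, which commutes with all $B_t$. The functions $g_t=\tau f_t$ are nonnegative for $t\le t_0$, and $g_{t_0}(x_*)=0$. Every term of the series $B_{t_0}g_{t_0}(x_*)$ is then nonnegative, and
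$$0\ \ge\ \partial_tg_t(x_*)\big|_{t=t_0}=B_{t_0}g_{t_0}(x_*)+\eta\ \ge\ \eta .$$
This is a contradiction. Letting $\eta\to0$ proves the claim.

Consequently $\lambda\mapsto M_te_\lambda(v)$ is positive definite for each $v$. For small $\lambda$ the double sum in \eqref{L-exp} is empty, so that
\begin{equation}\label{small-lambda}
e^{tL}e_\lambda=e^{-t\eps(\lambda)}e_\lambda\qquad\text{if }\ |\la\lambda,\alpha^\vee\ra|\le1\ \text{ for all }\alpha\in\Phi .
\end{equation}
Hence this positive definite function is continuous at $0$. By Bochner's theorem it is the Fourier transform of a probability measure $M_t(v,dy)$, which depends weakly continuously on $v$.

The right hand side of \eqref{factorization} is now a probability measure with Fourier transform $e^{tL}e_\lambda(x)$. By Lemma \ref{lem-mult}(1), it equals $p_t(x,y)\delta(y)\,dy$. This proves \eqref{factorization} and shows that $P_t=e^{tL}$ on $\cP$. The semigroup property follows by taking Fourier transforms. Since $p_t(x,y)=\overline{p_t(y,x)}$ and $L$ commutes with $W$, we also obtain
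\begin{equation}\label{p-sym}
0\le p_t(x,y)=p_t(y,x)=p_t(wx,wy)\qquad(w\in W).
\end{equation}

Finally, put $g_y(x)=e^{\|x\|^2/(2t)}p_t(x,y)$. For finitely many $x_j\in\R^N$ and $c_j\in\R$, formula \eqref{factorization} gives
$$\sum_{j,l}c_jc_l\,g_y(x_j+x_l)\,\delta(y)\,dy=\int\Bigl(\sum_jc_je^{\la x_j,v\ra/t}\Bigr)^2h_t(v)\,M_t(v,dy)\,dv\ \ge0 .$$
By continuity, $\sum c_jc_l\,g_y(x_j+x_l)\ge0$ for every $y$. By the Bernstein--Widder theorem \cite[Ch.~6, \S5]{BCR}, a continuous function on $\R^N$ with this property is the two-sided Laplace transform of a positive measure. This is \eqref{mixture}. Integration against $\delta(x)\,dx$ gives $\int H_t\delta\,d\nu_{t,y}=1$. As $H_t\delta$ is continuous, periodic and strictly positive, $\nu_{t,y}$ is finite and nonzero. For fixed $s,b,Y$, the factor $e^{\omega(X,Y)}$ is a constant multiple of $e^{\|x\|^2/(2t)}$, which gives the last assertion.
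\end{proof}

We next prove Theorem \ref{thm-kernel}. We first translate (K2) into the coordinates \eqref{coordinates}. Fix $Y\in C$, and write a function $F$ with property (K1) as $F=e^{\omega(X,Y)}G$. The equation for $\Xi=(0,0,1)$ says that $G$ does not depend on $b$, so that $G=G_t(x)$. The equations for $\Xi=(\xi,0,0)$ and $\Xi=X$ then become
\begin{align}
t\Bigl(\partial_\xi G_t(x)-\sum_ak_a\frac{\la\alpha,\xi\ra}{a(x)}G_t(\sigma_ax)\Bigr)&=\la y-x,\xi\ra\,G_t(x),\label{space}\\
t\,\partial_tG_t(x)+\sum_ak_aG_t(\sigma_ax)&=\frac{\|x-y\|^2}{2t}\,G_t(x).\label{time}
\end{align}
These directions span $V$, so that nothing else is required. The left hand side of \eqref{space} equals $t\sqrt\delta\,T_\xi(G_t/\sqrt\delta)$.

\begin{lemma}\label{lem-eq}
Part {\rm(4)} of Theorem \ref{thm-kernel} holds, and $\cE_k(\,.\,,Y)$ satisfies {\rm(K1)} and {\rm(K2)} for $Y\in C$.
\end{lemma}

\begin{proof}
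The function $\sum_wh_t(wx-v)$ is bounded and continuous in $(x,v)$. By \eqref{mixture}, $\sum_wp_t(wx,y)$ is therefore bounded and continuous in $x$. By \eqref{p-sym}, its integral over $A$ against $\Psi_\mu\,\delta$ is $P_t\Psi_\mu(y)=e^{-t\eps(\mu)}\Psi_\mu(y)$. Hence it equals $q_t(x,y)$. By Dini's theorem the convergence is locally uniform in $(t,x)$, and (K1) follows.

Now fix $t$ and $x$, and let $\psi(\lambda)=P_te_\lambda(x)$. This is a characteristic function, so it is continuous on all of $\R^N$. On each cell, \eqref{expansion} gives
$$\psi(\lambda)=\sum_\mu c_\mu\,e^{-t\eps(\lambda+\mu)}\phi_{\lambda+\mu}(x),$$
which by \eqref{cell} is the restriction of an entire function. Therefore $\psi$ is locally Lipschitz. In particular, its distributional gradient has no singular part on the walls of the cells. Differentiating inside the cells with \eqref{cell}, we obtain
$$\bigl(-i\partial_\xi-\la x,\xi\ra\bigr)\psi(\lambda)=t\,O_me_\lambda(x)\qquad\text{with}\quad m(\lambda)=i\la\tilde\lambda,\xi\ra e^{-t\eps(\lambda)},$$
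as distributions on $\R^N$. The left hand side is the Fourier transform of $\la y-x,\xi\ra p_t(x,y)\delta(y)$ in $y$. By Lemma \ref{lem-mult},
\begin{equation}\label{first-order}
\la y-x,\xi\ra\,p_t(x,y)=t\,K_m(x,y)=t\,T^x_\xi p_t(x,y).
\end{equation}
This is \eqref{space} for the function $G_t$ which belongs to \eqref{def-E}.

We apply $tT_\xi^x$ to \eqref{first-order} and sum over an orthonormal basis of vectors $\xi$. On the left we use $x-\sigma_ax=a(x)\alpha^\vee$ and \eqref{first-order} again. In the middle we use Lemma \ref{lem-mult}(2) and $\|\tilde\lambda\|^2=2\eps(\lambda)+\|\rho\|^2$. The result is
$$\bigl(\|x-y\|^2-tN\bigr)p_t(x,y)-2t\sum_ak_a\,p_t(\sigma_ax,y)=t^2\bigl(2\partial_t-\|\rho\|^2\bigr)p_t(x,y).$$
With the factor $t^{N/2}e^{-t\|\rho\|^2/2}$ in \eqref{def-E}, this is \eqref{time}.
\end{proof}

The uniqueness will come from the following fact, which needs no positivity.

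\begin{lemma}\label{lem-unique}
Fix $t>0$ and $y\in A$. Let $G$ be continuous on $\R^N$ and $C^1$ off the mirrors, and let $\sum_w|G(wx)|$ be bounded. If $G$ solves \eqref{space} and $\int G\sqrt\delta\,dx=0$, then $G=0$.
\end{lemma}

\begin{proof}
The function $G$ is integrable, so the Fourier transform $g$ of $G\sqrt\delta$ is continuous. Let $\varphi$ be a Schwartz function. We multiply \eqref{space} by $\varphi\sqrt\delta$, integrate by parts on each alcove, and substitute $x\mapsto\sigma_ax$ in the reflected terms. There are no boundary terms, as $G$ is bounded and $\delta$ vanishes on the mirrors. All sums and integrals converge absolutely. Indeed, by \eqref{space}, the only singular factors are bounded by a constant times the inverse distance to the mirrors, which is locally integrable against $\sqrt\delta$. We obtain
$$\int\la y-x,\xi\ra\,\varphi\,G\sqrt\delta\,dx=-t\int (T_\xi\varphi)\,G\sqrt\delta\,dx .$$
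Let $\mathcal D$ be a cell, and take $\varphi=\int\chi(\lambda)e_\lambda\,d\lambda$ with $\chi\in C_c^\infty(\mathcal D)$. As in Lemma \ref{lem-mult}(2), $T_\xi$ may be applied under this integral. Then \eqref{T-exp} gives
\begin{equation}\label{g-system}
\nabla g(\lambda)=(iy-t\tilde\lambda)\,g(\lambda)-t\sum_{\alpha\in\Phi}\ \sum_{0<j<\la\lambda,\alpha^\vee\ra}\kappa_{\alpha,j}\,g(\lambda-j\alpha)\,\alpha\qquad(\lambda\in\mathcal D).
\end{equation}
This holds first in the sense of distributions, and then classically because $g$ is continuous.

Let $I\subset Q$ be the smallest set which contains $0$ and which, with $\mu$, contains $\mu-j\alpha$ whenever $0<j<\la\lambda+\mu,\alpha^\vee\ra$ on $\mathcal D$. By Lemma \ref{lem-exp}, $\|\lambda+\mu\|\le\|\lambda\|$ for $\mu\in I$ and $\lambda\in\overline{\mathcal D}$. In particular $I$ is finite. By \eqref{g-system}, the vector $(g(\lambda+\mu))_{\mu\in I}$ solves a closed homogeneous linear system with bounded coefficients on the convex set $\mathcal D$. By Gronwall's inequality, it vanishes on $\overline{\mathcal D}$ as soon as it vanishes at one point of $\overline{\mathcal D}$.

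Suppose that $g=0$ on the closed ball of radius $r\ge0$ around $0$. Then $g$ vanishes on every closed cell which meets this ball, and hence on a larger ball. Since $g(0)=0$ and $g$ is continuous, we conclude that $g=0$.
\end{proof}

It remains to study the behavior at infinity. The next formulas hold for $R$ of any type. Let $F$ satisfy (K1) and (K2). For $X\in C$ and $w\in W$ put
$$u_w(X):=e^{-\la X,Y\ra}F(w^{-1}X),\qquad d_w(X):=\la X,Y-wY\ra .$$
By the equivariance of \eqref{def-D},
\begin{equation}\label{orbit-system}
\partial_\Xi u_w(X)=-d_w(\Xi)\,u_w(X)+\sum_{\alpha\in R_+}k(\alpha)\frac{\la\alpha,\Xi\ra}{\la\alpha,X\ra}\,u_{\sigma_\alpha w}(X).
\end{equation}
Along rays this reads
\begin{equation}\label{ray}
\frac d{dr}u_w(rX)=-d_w(X)\,u_w(rX)+\frac1r\sum_{\alpha\in R_+}k(\alpha)\,u_{\sigma_\alpha w}(rX).
\end{equation}
If $w=\sigma_{\alpha_{i_1}}\cdots\sigma_{\alpha_{i_l}}$ is a reduced expression, then
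$$Y-wY=\sum_{j=1}^l\la\alpha_{i_j},Y\ra\,\sigma_{\alpha_{i_1}}\cdots\sigma_{\alpha_{i_{j-1}}}\alpha_{i_j},$$
and all roots in this sum are positive. The term $j=1$ shows that, for compact $K\subset C$,
\begin{equation}\label{gap}
\inf\{d_w(X):\ w\ne1,\ X\in K\}>0 .
\end{equation}

\begin{lemma}\label{lem-limit}
Let $R$ be of finite or affine type, and let $F$ satisfy {\rm(K1)} and {\rm(K2)} with $F>0$ on $WC$. Then $u_1(rX)$ is increasing in $r$, and there is a constant $c\in\,]0,\infty[$ such that, locally uniformly in $X\in C$,
$$|u_1(rX)-c|+\sum_{w\ne1}u_w(rX)=O(1/r)\qquad(r\to\infty).$$
\end{lemma}

\begin{proof}
The monotonicity follows from \eqref{ray}, as $d_1=0$. Let $K\subset C$ be compact. We claim that there are $c_1,c_2>0$ such that
\begin{equation}\label{theta}
\sum_{\alpha\in R_+:\ \sigma_\alpha g\ne1}k(\alpha)\,e^{-\tau d_{\sigma_\alpha g}(X)}\le\Theta(\tau):=c_1\tau^{-1/2}e^{-c_2\tau}\qquad(g\in W,\ X\in K,\ \tau>0).
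\end{equation}
In the finite case this follows from \eqref{gap}. In the affine case, $d_w(X)=(\|x-wy\|^2-\|x-y\|^2)/(2t)$. Together with \eqref{gap}, this shows that $d_w(X)$ is bounded below by a positive multiple of $1+\|wy\|^2$ for $w\ne1$. For fixed $\alpha\in\Phi_+$, the points $\sigma_{\alpha,n}\,gy$ form an arithmetic progression with step $\pi\alpha^\vee$. A Gaussian sum with parameter $\tau$ over such a progression is $O(1+\tau^{-1/2})$, uniformly in its position. This proves \eqref{theta}.

Put $\Sigma(r)=\sum_{w\ne1}u_w(rX)/u_1(rX)$. By (K1), this is continuous in $(r,X)$. We solve \eqref{ray} by variation of constants, sum over $w\ne1$, and use \eqref{theta} and the monotonicity of $u_1$. With $c_3$ denoting the infimum in \eqref{gap}, we get
$$\Sigma(r)\le e^{-c_3(r-r_0)}\Sigma(r_0)+\int_{r_0}^r\Theta(r-\tau)\,\frac{1+\Sigma(\tau)}\tau\,d\tau\qquad(r\ge r_0>0).$$
Choose $r_0=2\int_0^\infty\Theta(\tau)\,d\tau$. Taking maxima over bounded intervals gives $\Sigma\le2\Sigma(r_0)+1$ on $[r_0,\infty[$. Inserting this bound gives $\Sigma(r)=O(1/r)$, uniformly on $K$.

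Now \eqref{ray} yields $\frac d{dr}\log u_1(rX)=O(r^{-2})$. Hence $u_1(rX)=c(X)(1+O(1/r))$ with $0<c(X)<\infty$. By \eqref{orbit-system}, the gradient of $X\mapsto\log u_1(rX)$ is $O(1/r)$ on compact sets. Thus $c(X)$ is constant on $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-kernel}]
Part (4) is contained in Lemma \ref{lem-eq}. Part (2) follows from \eqref{coordinates} and \eqref{p-sym}, and the positivity in (3) follows from \eqref{mixture}.

Fix $Y\in C$. By Lemma \ref{lem-eq}, we may apply Lemma \ref{lem-limit} to $F=\cE_k(\,.\,,Y)$. Replacing $X$ by $rX$ replaces $t$ by $t/r$. So, for $t\downarrow0$ and locally uniformly in $x\in A$,
\begin{equation}\label{short-time}
p_t(y,x)\,\delta(x)=\bigl(c+o(1)\bigr)\sqrt{\delta(x)/\delta(y)}\;h_t(x-y).
\end{equation}
We integrate this over a small closed ball in $A$ with center $y$. The right hand side tends to $c$. The left hand side tends to $1$, because $P_te_\lambda(y)=e^{tL}e_\lambda(y)\to e_\lambda(y)$ for all $\lambda$, so that $P_t(y,\,.\,)$ tends weakly to the point mass at $y$. Hence $c=1$. This proves (K3) with the stated rate. The upper bound in (3) follows from the monotonicity of $u_1$.

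Finally, let $\tilde F$ be any Dunkl kernel with spectral parameter $Y$. Let $\tilde G_t$ and $G_t$ be the solutions of \eqref{space} and \eqref{time} which belong to $\tilde F$ and $F$. Since $\int G_t\sqrt\delta\,dx>0$, Lemma \ref{lem-unique} shows that $\tilde G_t=\gamma(t)G_t$ with a scalar function $\gamma$. By \eqref{time}, $\gamma$ is constant, and by (K3) it equals $1$.
\end{proof}

We now turn to the classification. We need the following known fact, for which we include a short proof.

\begin{lemma}\label{lem-hyp}
If $R$ is of indefinite type, then there are $\alpha,\beta\in R$ with $|\la\alpha,\beta\ra|>2$.
\end{lemma}

\begin{proof}
Suppose not. Let $\bar V$ be the quotient of the span of $R$ by the radical of the form on this span. The image of $R$ in $\bar V$ is bounded and spans $\bar V$. Hence $W$ acts on $\bar V$ through a bounded group and preserves some Euclidean inner product $[\,.\,,\,.\,]$. Then $\sigma_\alpha$ is the orthogonal reflection in $\alpha$ for this inner product, that is, $\la\alpha,v\ra=2[\alpha,v]/[\alpha,\alpha]$. By symmetry, $[\alpha_i,\alpha_i]=[\alpha_j,\alpha_j]$ whenever $\la\alpha_i,\alpha_j\ra\neq0$. As the Gram matrix is indecomposable, it is a positive multiple of $([\alpha_i,\alpha_j])$. It is thus positive semidefinite, which is a contradiction.
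\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-class}]
The affine case of (1) is contained in Theorem \ref{thm-kernel}. In the finite case we may assume that $R$ spans $V$. Then $\sqrt{w_k}\,E_k(\,.\,,Y)$ satisfies (K1) and (K2), and it is positive on $WC$ by \cite{R}. By Lemma \ref{lem-limit}, a multiple of it satisfies (K3).

Now let $R$ be of indefinite type. Suppose that $F$ satisfies (K1), (K2), and the weak condition in (2). Let $K\subset C$ be a closed ball with respect to an auxiliary norm $|\,.\,|$ on $V$. The quotients $v_g=u_g/u_1$ are defined on $rK$ for large $r$, and $\sum_{g\ne1}|v_g(rX)|\to0$ uniformly in $X\in K$. By \eqref{orbit-system},
\begin{equation}\label{ratio-system}
\partial_\Xi v_g=-d_g(\Xi)\,v_g+\sum_{\alpha\in R_+}k(\alpha)\frac{\la\alpha,\Xi\ra}{\la\alpha,X\ra}\bigl(v_{\sigma_\alpha g}-v_{\sigma_\alpha}v_g\bigr).
\end{equation}
Put $k(g)=k(\alpha)$ if $g=\sigma_\alpha$ for some $\alpha\in R$, and $k(g)=0$ otherwise. As $v_1=1$, we obtain
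$$\frac d{dr}v_g(rX)=-d_g(X)\,v_g(rX)+\frac{k(g)+o(1)}r,$$
uniformly in $g\ne1$ and $X\in K$. Variation of constants on $[r/2,r]$ and \eqref{gap} give
\begin{equation}\label{first-correction}
r\,d_g(X)\,v_g(rX)\longrightarrow k(g)\qquad\text{uniformly in } g\ne1\text{ and }X\in K .
\end{equation}
For $\alpha\in R_+$, the number $d_{\sigma_\alpha}(X)=\la\alpha,X\ra\la\alpha,Y\ra$ is comparable to $|\alpha|^2$. Since $\sum_\alpha|v_{\sigma_\alpha}|<\infty$ and $\min k>0$, we conclude from \eqref{first-correction} that $\sum_{\alpha\in R_+}|\alpha|^{-2}<\infty$.

Next, let $w\ne1$ be a product of two reflections, and let $\Xi\in V$ satisfy $d_w(\Xi)=0$. We have
$$d_{\sigma_\alpha w}(X)=d_w(X)+\la\alpha,X\ra\la w^{-1}\alpha,Y\ra,$$
and $w^{-1}\alpha\in R_+$ for all but finitely many $\alpha\in R_+$. Hence $\sum_\alpha1/d_{\sigma_\alpha w}(X)$ converges uniformly on $K$. By \eqref{first-correction}, the functions $X\mapsto r\,v_w(rX)$ tend to $0$ uniformly on $K$. By \eqref{ratio-system} and \eqref{first-correction}, their derivatives in the direction $\Xi$ converge uniformly as well. The limit of these derivatives must vanish, which means that
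\begin{equation}\label{obstruction}
\sum_{\alpha,\beta\in R_+:\ \sigma_\alpha\sigma_\beta=w}\ \frac{k(\alpha)k(\beta)\,\la\alpha,\Xi\ra}{\la\alpha,X\ra\la\beta,X\ra\la\beta,Y\ra}=0\qquad(X\in K).
\end{equation}
This series converges absolutely, and its terms do not depend on the signs of $\alpha$ and $\beta$.

We show that \eqref{obstruction} fails for a suitable $w$. The two roots from Lemma \ref{lem-hyp} span a plane $\Pi$ of signature $(1,1)$. Choose isotropic vectors $\ell_\pm\in\Pi$ with $\la\ell_+,\ell_-\ra=1$. Up to sign, each root in $\Pi$ has the form $\beta_c=c\ell_++c^{-1}\ell_-$ with $c>0$, and
$$\sigma_{\beta_c}\ell_+=-c^{-2}\ell_-,\qquad\sigma_{\beta_c}\ell_-=-c^2\ell_+,\qquad\sigma_{\beta_c}\beta_{c'}=-\beta_{c^2/c'} .$$
Let $w$ be the product of the reflections in our two roots, ordered in such a way that $w\ell_\pm=q^{\pm2}\ell_\pm$ with $q>1$. The range of $1-w$ is $\Pi$. Hence, if $\sigma_\alpha\sigma_\beta=w$, then $\alpha,\beta\in\Pi$, and $(\alpha,\beta)=(\pm\beta_{qc},\pm\beta_c)$ for some $c>0$. By the last of the three formulas above, the set of the values $c$ which occur is a nonempty union of classes $\{q^jc:\ j\in\Z\}$, and $k(\alpha)k(\beta)$ is constant on each class.

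Write $X_\pm=\la\ell_\pm,X\ra$, and similarly for other vectors. Choose $\Xi$ with $\Xi_+=q^{-1}Y_+$ and $\Xi_-=qY_-$. Then
$$d_w(\Xi)=(1-q^2)Y_-\Xi_++(1-q^{-2})Y_+\Xi_-=0\qquad\text{and}\qquad\la\beta_{qc},\Xi\ra=\la\beta_c,Y\ra .$$
Choose $X\in K$ with $X_+X_-\ne0$, and put $c_j=q^jc$. Up to the positive factor $k(\alpha)k(\beta)$, the class of $c$ contributes to \eqref{obstruction} the telescoping sum
$$\sum_{j\in\Z}\frac1{\la\beta_{c_{j+1}},X\ra\la\beta_{c_j},X\ra}
=\frac1{(q-q^{-1})X_+X_-}\sum_{j\in\Z}\Bigl(\frac{c_{j+1}X_+}{\la\beta_{c_{j+1}},X\ra}-\frac{c_jX_+}{\la\beta_{c_j},X\ra}\Bigr)
=\frac1{(q-q^{-1})X_+X_-}.$$
This number is nonzero and does not depend on the class. This contradicts \eqref{obstruction}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-harnack}]
Extend $f$ to a $W$-invariant function. By Theorem \ref{thm-kernel}(4), \eqref{p-sym} and \eqref{factorization}, we have $f_t=P_tf=h_t*g$ with $g=M_tf$. Hence $e^{\|x\|^2/(2t)}f_t(x)$ is the Laplace transform of a nonzero positive measure, and its logarithm is convex.
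\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-drift}]
By the Markov property of $X^\lambda$ at time $1/T$, the density in (1) is $p_{1/T}(\lambda,z/T)/p_{1/T}(0,z/T)$, evaluated at $z=Z_T$. By \eqref{mixture} it has the stated form, where $\mu_{T,z}$ is the image under $v\mapsto Tv$ of the normalization of the measure $h_{1/T}(v)\,d\nu_{1/T,z/T}(v)$.

For (2), we may assume $\lambda\in A$ by \eqref{p-sym}. By \eqref{short-time} with $c=1$, the densities of $(Z^\lambda_t-t\lambda)/\sqrt t=\sqrt t\,(X^\lambda_{1/t}-\lambda)$ tend pointwise to $h_1$. Scheff\'e's lemma gives the claim.

For (3), fix $\eta\in\R^N$. By \eqref{small-lambda}, for small $t$,
$$\mathbb E\,e^{i\la\eta,Z_t^\lambda\ra}=e^{-\eps(t\eta)/t+it\la\eta,\lambda\ra}.$$
For $t\downarrow0$ this tends to $\exp\bigl(-\frac12\sum_{\alpha\in\Phi_+}\kappa_{\alpha,0}|\la\alpha,\eta\ra|\bigr)$.
\end{proof}

\begin{example}\label{ex-one}
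We close with the affine case for $k\equiv1$. Here $\sqrt\delta$ is the modulus of the Weyl denominator of $2\Phi$, and the $\Psi_\mu$ are normalized Weyl characters. The functions $\sqrt\delta\,\Psi_\mu$ are then the Dirichlet eigenfunctions of $\frac12\Delta$ on $A$, with the eigenvalues $-\eps(\mu)-\|\rho\|^2/2$. The reflection principle gives
$$e^{-t\|\rho\|^2/2}\sqrt{\delta(x)\delta(y)}\,q_t(x,y)=\sum_{w\in W}\det(w)\,h_t(wx-y)\qquad(x,y\in A).$$
Theorem \ref{thm-kernel}(4) therefore becomes
$$\sum_{w\in W}\cE_1(wX,Y)=\sum_{w\in W}\det(w)\,e^{\la wX,Y\ra}\qquad(X,Y\in C).$$
Thus the affine Dunkl kernel splits the alternating Weyl--Kac numerator into positive terms, one for each chamber.
\end{example}

\end{document}
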